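# LIMITING ACTIONS IN THE CONTROL OF AN UNKNOWN LINEAR PROCESS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Kiefer and Nyarko (1989) that the optimal actions of a Bayesian controller converge to the one-period optimum for the limit beliefs. The optimal policy is compared with a switch to a constant action, and Lévy's martingale theorem is applied to a real random variable. No value function and no theorem on the posterior process is used. The accompanying results on limit beliefs are also proved, for any number of regressors.

## 1. INTRODUCTION

An agent who does not know how outcomes respond to her actions has a reason to experiment: a poor action today may improve her choices tomorrow. If she discounts the future, one expects this motive to fade. She may never learn the truth, but in the long run she should do what is best for a single period, given whatever she has learned.

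Kiefer and Nyarko (1989), henceforth KN, established this for an agent who controls a linear regression with unknown parameters. Their main result, Theorem 5.1, states that under strict concavity the optimal actions converge, and that their limit maximizes the one-period reward for the limit beliefs. Their proof uses a continuous solution of the Bellman equation and the weak convergence of the posteriors. It then describes the support of the limit posterior, in order to show that a limit action is uninformative, and finishes with Blackwell's comparison of experiments. The description of the support is obtained for one regressor and a known error distribution with finite variance.

Related results for other observation processes are due to Easley and Kiefer (1988) and to Aghion, Bolton, Harris and Jullien (1991). The eventual disappearance of experimentation is also central to the work of Rosenberg, Solan and Vieille (2009) and of Mossel, Mueller-Frank, Sly and Tamuz (2020) on social learning. Recently Kaji, Kandori and Yamamoto (2026a, b) have shown that learning in the Gaussian regression model is typically incomplete.

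The shortest earlier route to the theorem that we know goes through Rosenberg, Solan and Vieille (2010, Theorem 2.1), and has four steps. First, the agent could repeat her current myopic optimum forever, which bounds her continuation payoff from below. Second, a recursion for continuation payoffs is telescoped to show that her one-period losses are summable. These two steps are their theorem. The losses are measured under changing beliefs, so to reach KN's conclusion one must show, third, that beliefs converge and, fourth, that the reward passes to the limit when action and belief move together.

The proof below keeps their idea of switching permanently to one action. It differs in evaluating the actions of *all* dates by one function, the regret under the limit belief. Since regret is nonnegative, the whole future of the optimal policy can be dropped from the comparison. This leaves one inequality, to which Lévy's theorem applies directly. The second, third and fourth steps disappear. The action switched to is nonrandom, so no measurable selection of myopic optima is needed either. The contribution is this argument; it does not give the quantitative bound of Rosenberg, Solan and Vieille.

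The paper is arranged as follows. Section 2 describes the model. Section 3 treats beliefs under arbitrary policies and recovers KN's Theorems 4.1 through 4.3. Section 4 states the main theorem, whose proof does not use Section 3. Section 5 contains two examples and Section 6 concludes. The proofs, and the textbook facts they use, are in the Appendix.

## 2. THE MODEL: INFORMATION, POLICIES AND REWARDS

The action space $X$ is a nonempty compact subset of $\mathbb R^k$. A parameter $\theta=(\alpha,\beta,\phi)$ in $\Theta=\mathbb R\times\mathbb R^k\times\mathbb R^h$ is drawn from a prior $\mu_0$. Given $\theta$, the shocks $\varepsilon_1,\varepsilon_2,\ldots$ are independent with common law $p(\cdot\mid\phi)$, which has mean zero and depends measurably on $\phi$. At date $t$ the agent chooses $x_t\in X$ and then sees

$$y_t=\alpha+\beta x_t+\varepsilon_t. \tag{2.1}$$

A *policy* $\pi$ specifies each $x_t$ as a Borel function of $y_1,\ldots,y_{t-1}$. KN also list past actions and beliefs in the history. For a given prior and policy these are functions of past outcomes, so the same action processes result. All policies are run on the one probability space $(\Omega,F,P)$ that carries $\theta$ and the shocks.

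For a given policy, let $F_t=\sigma(y_1,\ldots,y_{t-1})$ and $F_\infty=\sigma(y_1,y_2,\ldots)$. The posterior $\mu_{t-1}$ is the conditional law of $\theta$ given $F_t$. As in KN, the *limit belief* $\mu_\infty$ is its conditional law given $F_\infty$.

The utility function $u:X\times\mathbb R\to\mathbb R$ satisfies

(A.1) $u$ is bounded and continuous.

The rewards for a known parameter and for a belief $\mu$ are

$$R(x,\theta)=\int u(x,\alpha+\beta x+\varepsilon)\,p(d\varepsilon\mid\phi),\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta). \tag{2.2}$$

Both are bounded, and both are continuous in $x$ by dominated convergence. With discount factor $\delta\in(0,1)$, the payoff of $\pi$ is

$$V_\pi=\sum_{t\ge1}\delta^{t-1}E\,r(x_t,\mu_{t-1})=\sum_{t\ge1}\delta^{t-1}E\,R(x_t,\theta). \tag{2.3}$$

The second equality follows by conditioning on $F_t$. Conditioning on $F_\infty$ gives, in the same way,

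$$E\,R(\xi,\theta)=E\,r(\xi,\mu_\infty)\quad\text{for every $F_\infty$-measurable }\xi:\Omega\to X. \tag{2.4}$$

A policy is *optimal* if it maximizes $V_\pi$ for the prior $\mu_0$. The main theorem holds for every such policy, stationary or not, so the separate matter of existence (KN, Theorem 3.1) plays no part.

## 3. LIMITS OF THE POSTERIOR PROCESS

In this section the policy is arbitrary. The first result, KN's Theorem 4.1, justifies the name given to $\mu_\infty$. Its proof is the standard one and is included for completeness.

THEOREM 3.1. *Almost surely, $\mu_t$ converges weakly to $\mu_\infty$.*

The second result says that the agent learns the mean outcome at every action she keeps approaching.

THEOREM 3.2. *Suppose that each $p(\cdot\mid\phi)$ has finite variance. Then, almost surely, the support of $\mu_\infty$ is contained in*

$$M=\{\theta'\in\Theta:\ \alpha'+\beta'x=\alpha+\beta x\ \text{ for every limit point $x$ of }\{x_t\}\}.$$

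To recover KN's statements, take $k=1$ and a known shock distribution, so that $\theta=(\alpha,\beta)$. If the actions do not converge, they have two distinct limit points. Then $M=\{\theta\}$, and $\mu_t$ converges to the point mass at the truth. If they converge to $\bar x$, then $M$ is the line $\alpha'+\beta'\bar x=\alpha+\beta\bar x$. By Fubini's theorem these conclusions hold almost surely given $\theta$, for $\mu_0$-almost every $\theta$. They are KN's Theorems 4.2 and 4.3.

## 4. OPTIMAL POLICIES AND LIMITING ACTIONS

KN's concavity assumption, in which convexity of $X$ is understood, is

(A.2) For every belief $\mu$, the function $r(\cdot,\mu)$ is strictly concave.

It is used only to ensure that $r(\cdot,\mu_\infty)$ has a single maximizer.

THEOREM 4.1. *Assume (A.1) and let $\pi$ be optimal. Almost surely, every limit point of $\{x_t\}$ maximizes $r(\cdot,\mu_\infty)$ over $X$. If (A.2) also holds, then almost surely $\bar x=\lim_t x_t$ exists and is the unique maximizer of $r(\cdot,\mu_\infty)$.*

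This contains KN's Theorem 5.1. The number of regressors is arbitrary and the shock distribution may be unknown. No moment condition and no continuity of the Bayes operator is used.

The proof rests on the *regret under the limit belief*,

$$L(x)=\max_{x'\in X}r(x',\mu_\infty)-r(x,\mu_\infty). \tag{4.1}$$

Choosing an action in a ball $B$ today costs at least $\inf_B L$, however well the agent uses what she learns. Choosing $z$ from today onward costs $L(z)/(1-\delta)$. So she never enters $B$ when she expects the first cost to exceed the second. Her expectations converge to the costs themselves, and $L(z)$ is arbitrarily small for suitable $z$. Hence she can enter $B$ infinitely often only if $\inf_B L=0$.

The choice of benchmark matters. Under the current belief, later actions may beat the best present one, and that gain has to be estimated. Under the true parameter, regret is nonnegative, but its expectation may stay bounded away from zero for every action when learning is incomplete. (Kaji, Kandori and Yamamoto (2026b, Lemma C.3) use the full-information benchmark on the event of complete learning.) The limit belief avoids both difficulties.

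## 5. EXAMPLES

*A Random Limit Action.* Uniqueness of the limit action is a statement about each sample path, here as in KN's proof. Let $X=[-1,1]$ and $u(x,y)=2x\sin y-x^2$, so that (A.1) and (A.2) hold. Suppose that $\beta=0$ is known and that $\alpha$ and the shocks are standard normal. Then $R(x,\theta)=2xe^{-1/2}\sin\alpha-x^2$. By Theorem 3.2 the agent learns $\alpha$, and by Theorem 4.1 her actions converge to the random point $e^{-1/2}\sin\alpha$.

*Quadratic Utility.* KN illustrate their results with a normal prior, standard normal shocks and $u(x,y)=-(y-y^*)^2-x^2$ on a compact interval. This utility violates (A.1), but the proof of Theorem 4.1 still applies. The envelope $R^*(\theta)=\max_x|R(x,\theta)|$ grows at most quadratically and is therefore integrable. Thus (2.3) and (2.4) remain valid, and $L$ is almost surely continuous and bounded by the integrable variable $2\int R^*\,d\mu_\infty$. The proof needs nothing more. Since $r(\cdot,\mu_\infty)$ is a quadratic with leading coefficient at most $-1$, optimal actions converge to its unique maximizer on $X$.

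## 6. CONCLUSION

The long-run behavior of an optimizing agent can be determined without solving her dynamic program or describing what she learns. It is enough that she can always settle on a fixed action and that the discount weights have a finite sum. Linearity of the process matters only for the separate question of what the limit belief is. With shocks of finite variance, Theorems 3.2 and 4.1 together show that she ends up knowing the mean outcome of her limit action and regarding that action as best.

## APPENDIX

*Standard Facts and Notation.*

(F1) For any sub-$\sigma$-field $H$, the parameter $\theta$ has a regular conditional law $\nu$ given $H$. If $f(\omega,\theta')$ is $H\otimes\mathrm{Borel}$ measurable and $f(\omega,\theta(\omega))$ is integrable, then $E f(\omega,\theta)=E\int f(\omega,\theta')\,\nu(d\theta')$ (Kallenberg 2002, Theorems 6.3 and 6.4). This is the conditioning used in (2.3) and (2.4).

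(F2) If $W$ is integrable, then $E[W\mid F_n]\to E[W\mid F_\infty]$ almost surely (Lévy's theorem; Williams 1991, Section 14.2).

(F3) A martingale with bounded second moments converges almost surely (Williams 1991, Section 12.1). This is needed only for Theorem 3.2.

Fix a countable dense set $D\subset X$. Let $\mathcal B$ be the countable family of relatively open balls of $X$ with center in $D$ and positive rational radius. Every point of $X$ lies in arbitrarily small members of $\mathcal B$.

*Proofs.*

PROOF OF THEOREM 3.1. Apply (F2) to the indicator of $\{\theta\le q\}$ for each rational vector $q$. Almost surely, the distribution functions of the $\mu_t$ converge to that of $\mu_\infty$ at all rational vectors. By monotonicity they converge at every continuity point of the latter, which is weak convergence. Q.E.D.

*Comment on the Proof of Theorem 3.2.* Following the visits to a countable family of sets is KN's idea. The weights $1/j$ come from Kolmogorov's proof of the strong law of large numbers. Comparing two parameters that both fit the data spares us the construction of an estimator.

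PROOF OF THEOREM 3.2. For $B\in\mathcal B$, let $w_t^B=1/j$ if $t$ is the date of the $j$th visit of the actions to $B$, and let $w_t^B=0$ if $x_t\notin B$. Let $G$ be the random set of parameters $\theta'$ such that

$$\sum_t w_t^B\,(y_t-\alpha'-\beta'x_t)\quad\text{converges for every }B\in\mathcal B.$$

At $\theta'=\theta$ the series is $\sum_t w_t^B\varepsilon_t$. Given $\theta$, the weight $w_t^B$ is a function of $\varepsilon_1,\ldots,\varepsilon_{t-1}$. The partial sums therefore form a martingale with second moments at most $\operatorname{Var}(\varepsilon_1\mid\theta)\sum_j j^{-2}$. By (F3), $\theta\in G$ almost surely. The condition $\theta'\in G$ is $F_\infty\otimes\mathrm{Borel}$ measurable, so (F1) gives $E\,\mu_\infty(G)=P(\theta\in G)=1$.

Since $M$ is closed, it remains to show that $G\subset M$ whenever $\theta\in G$. Take $\theta'\in G$ and put $d(x)=\alpha-\alpha'+(\beta-\beta')x$. By subtraction, $\sum_t w_t^B d(x_t)$ converges for every $B$. Suppose that $d(\bar x)\ne0$ at a limit point $\bar x$, and choose $B\ni\bar x$ on which $d/d(\bar x)\ge1/2$. This ball is visited infinitely often, so

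$$\sum_t w_t^B\,\frac{d(x_t)}{d(\bar x)}\ \ge\ \frac12\sum_j\frac1j=\infty,$$

a contradiction. Q.E.D.

*Comment on the Proof of Theorem 4.1.* Throughout, $x_t$, $F_t$, $\mu_\infty$ and $L$ are those generated by the optimal policy $\pi$. The alternative policy sees different outcomes after it switches, but it ignores them. This is why its actions can be evaluated by (2.4).

PROOF OF THEOREM 4.1. The regret $L$ in (4.1) is bounded, nonnegative and continuous in $x$, and $\inf_D L=0$. Fix $B\in\mathcal B$ and $z\in D$, and put

$$W=\inf_{x\in B}L(x)-\frac{L(z)}{1-\delta}.$$

This bounded variable is $F_\infty$-measurable, since the infimum here and the maximum in (4.1) can be computed along $D$.

Fix a date $n$ and let $A=\{x_n\in B,\ E[W\mid F_n]>0\}$. Let $\pi'$ follow $\pi$, except that on $A$ it chooses $z$ at all dates $t\ge n$. Since $A\in F_n$, this is a policy, and its actions are $F_\infty$-measurable. By optimality, (2.3) and (2.4),

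$$
\begin{aligned}
0\ \ge\ V_{\pi'}-V_\pi&=\sum_{t\ge n}\delta^{t-1}E\big[1_A\,(L(x_t)-L(z))\big]\\
&\ge\ \delta^{n-1}E[1_AW]\ =\ \delta^{n-1}E\big[1_A\,E[W\mid F_n]\big].
\end{aligned}
$$

The second inequality uses $L(x_n)\ge\inf_BL$ on $A$, and $L(x_t)\ge0$ for $t>n$. Hence $P(A)=0$. So, almost surely, $E[W\mid F_n]\le0$ at every date $n$ with $x_n\in B$. By (F2), $W\le0$ almost surely on the event that $B$ is visited infinitely often.

Discard the null sets belonging to the countably many pairs $(B,z)$, and let $\bar x$ be a limit point of $\{x_t\}$. Every $B\in\mathcal B$ containing $\bar x$ is visited infinitely often, so

$$\inf_BL\ \le\ \inf_{z\in D}\frac{L(z)}{1-\delta}=0.$$

Shrinking $B$ gives $L(\bar x)=0$, that is, $\bar x$ maximizes $r(\cdot,\mu_\infty)$. Under (A.2) the maximizer is unique, and a sequence in a compact set with only one limit point converges. Q.E.D.
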